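# On the Number of Convexifications Needed to Solve Two-Stage Stochastic Programs with Integer First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric cuts convexify an arbitrary second stage program at the vertices of the first stage feasible set, but in general nowhere else. We determine how many convexifications are needed when the first stage feasible set $X$ consists of the integer points of a polytope in $\mathbb{R}^p$ and the second stage feasible sets are finite unions of polytopes. Let $\sigma(X)$ be the maximum of $|X\cap H|^{2/(\dim H+1)}$ over all affine subspaces $H$. We prove that two quantities, both taken in the worst case over second stages, equal $\sigma(X)$ up to factors polynomial in $p$. The first is the number of rounds of scenario-wise cuts needed to prove optimality. The second is the number of pieces into which $X$ must be split so that the second stage has a linear programming equivalent on each piece. In particular, both are polynomially bounded if and only if the number of collinear points of $X$ is. The main tool is an estimate, tight up to polynomial factors in the dimension, for the convex hull peeling depth of every integer point of every polytope.

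## 1. Introduction

The subject of this paper is the two-stage stochastic program (TSSP)

$$
z^*:=\min_{x\in X} f(x),\qquad f(x):=c^Tx+\sum_{\omega\in\Omega}\pi_\omega Q(\omega,x), \tag{1}
$$

in which scenario $\omega$ has probability $\pi_\omega$ and

$$
Q(\omega,x):=\min\{g(\omega)^Ty:\ y\in\mathcal K(\omega,x)\}. \tag{2}
$$

Our standing assumptions are that

(i) $X=\{x\in\mathbb Z^p: Ax\ge b\}$ is non-empty and finite,

(ii) $\Omega$ is finite,

(iii) $\mathcal K(\omega,x)\subset\mathbb R^q$ is a non-empty finite union of polytopes for every $(\omega,x)\in\Omega\times X$.

Assumption (iii) admits bounded mixed integer, semi-continuous and disjunctive second stages, with any dependence on $x$.

A standard way to solve (1) is to add *parametric cuts*, which are linear inequalities in $(x,y)$ valid for one scenario, until the second stage becomes a linear program. This succeeds for binary first stage variables [11, 18, 23] and for certain structured second stages [4]. Bansal and Mehrotra [5] extend the approach to general second stages by means of Balas's disjunctive programming [3]. They show that parametric cuts are exact at the vertices of $\operatorname{conv}(X)$. They also give an example in which the cuts fail at the other points of $X$, and they ask what this means for optimality and finite convergence.

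With general integer variables, convexifying each scenario once leaves a gap (see [7] and Example 1). There are two natural remedies. One can *repeat* the convexification on a tightened relaxation, as cutting plane methods do [20, 22]. Or one can *split* $X$ and convexify on each piece. For a fixed pure integer recourse matrix, Eisenbrand and Rothvoss [9] show that residue classes of the right-hand side can serve as pieces; see also Ligthart [15]. Their number of pieces depends on that matrix. We ask how many rounds, and how many pieces, suffice for *every* second stage over a given $X$.

Write $\tau(X)$ for the worst-case number of rounds and $\chi(X)$ for the worst-case number of pieces; Section 2 makes both precise. Define

$$
\sigma(X):=\max_H\,|X\cap H|^{2/(\dim H+1)}, \tag{3}
$$

where $H$ ranges over the affine subspaces of $\mathbb R^p$. Our main result (Theorem 8) is that, under (i)–(iii),

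$$
\frac{\sigma(X)}{13500\,p^3}\ \le\ \chi(X)\ \le\ \tau(X)\ \le\ 3301\,p^6\,\sigma(X).
$$

These bounds do not involve the number of scenarios, the second stage, or the size of the data. If $\lambda$ is the largest number of collinear points of $X$, then both quantities lie between $\lambda/2$ and $O(p^6\lambda^2)$. Thus a polynomial number of convexifications always suffices exactly when $X$ has no superpolynomially long line. Like the Chvátal rank, these are counts of rounds or formulations. They are not running times, since one round may add exponentially many cuts.

The link to geometry is that $\tau(X)$ equals the *layer number* of $X$, the number of times one must delete all vertices of the convex hull to exhaust $X$. This number has been studied for grids. Har-Peled and Lidický [12] show that the $n\times n$ grid has $\Theta(n^{4/3})$ layers. Eppstein et al. [10] treat dilates of a fixed planar region, rectangles that are not too thin, and the quadrant away from its axes. For $\{1,\dots,n\}^p$, Dillon and Varadarajan [8] prove the bound $O(pn^2)$. For fixed $p$, Ambrus et al. [1] prove a lower bound of order $n^{2p/(p+1)}$ and conjecture that it is tight, which Yan [21] recently confirmed.

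Theorem 7 goes beyond these results in three respects. It covers the integer points of every polytope, however thin or skew. Its constants are polynomial in the dimension. It also estimates the round in which each individual point is deleted. As a by-product, we obtain Andrews's bound [2] for points in convex position in a cubical grid with a constant polynomial in $p$.

**Organization of this paper:** Section 2 reduces the two counting problems to questions about convex layers. Section 3 recalls the facts about lattice points that we use. Section 4 proves the depth estimate. Section 5 derives the main theorem and bounds the number of rounds needed to obtain the convex hull of all solutions below a given cost. Section 6 concludes.

## 2. Convexifying the second stage on subsets of the first stage

For a finite set $S\subset\mathbb R^p$, let $\operatorname{ver}(S)$ be the vertex set of $\operatorname{conv}(S)$, and put $\Phi(S):=S\setminus\operatorname{ver}(S)$. The *depth* $\tau_S(x)$ of $x\in S$ is the least $t$ with $x\notin\Phi^t(S)$. The *layer number* is $\tau(S):=\max_{x\in S}\tau_S(x)$.

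The set $S$ is *in convex position* if $S=\operatorname{ver}(S)$. Let $\chi(S)$ be the least number of parts in a partition of $S$ into sets in convex position. Points of equal depth are in convex position, so $\chi(S)\le\tau(S)$.

We call $S$ a *convex lattice set* if it is finite and $S=\mathbb Z^p\cap\operatorname{conv}(S)$. By (i), $X$ is one. Two facts will be used without comment: $S\subseteq S'$ implies $\Phi(S)\subseteq\Phi(S')$, and $\Phi$ maps convex lattice sets to convex lattice sets.

### 2.1 Linear programming equivalents on pieces

For non-empty $S\subseteq X$, the parametric cuts valid over $S$ describe the polytope

$$
\mathcal P_S(\omega):=\operatorname{conv}\{(x,y):x\in S,\ y\in\mathcal K(\omega,x)\}.
$$

For $x\in S$, let $Q_S(\omega,x):=\min\{g(\omega)^Ty:(x,y)\in\mathcal P_S(\omega)\}$. Define $f_S$ as in (1) with $Q_S$ in place of $Q$. Then $f_S\le f$ on $S$.

**Lemma 1** (cf. [5, Theorem 2]). *If $x\in\operatorname{ver}(S)$, then $\{y:(x,y)\in\mathcal P_S(\omega)\}=\operatorname{conv}\mathcal K(\omega,x)$ for every $\omega$. Hence $f_S(x)=f(x)$.*

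**Proof.** A convex combination of points of $S$ that equals $x$ puts all its weight on $x$. ∎

**Example 1.** Let $X=\{0,1,2\}$ and $c=0$, with two equally likely scenarios that minimize $y\in[0,2]$. The first imposes $(y\ge x)\vee(y\ge 2-x)$, and the second imposes $y\ge|x-1|$. Their recourse values are $(0,1,0)$ and $(1,0,1)$, so $f\equiv 1/2$. However, $f_X(1)=0$.

Consequently, optimality cuts derived from relaxations of the sets $\mathcal P_X(\omega)$ never raise the lower bound above $0$. The finite convergence asserted in [5, Theorem 10] therefore needs a further hypothesis, such as $X=\operatorname{ver}(X)$.

We say that the second stage has an *LP equivalent on $S$* if, for each $\omega$, some polyhedron in $(x,y)$-space has slice $\operatorname{conv}\mathcal K(\omega,x)$ at every $x\in S$. For $S=X$ this is the hypothesis of [5, Theorem 3], with the auxiliary variables projected out.

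**Theorem 1.** *For every TSSP with first stage set $X$, there is a partition of $X$ into $\chi(X)$ sets on each of which the second stage has an LP equivalent. For some TSSP with this first stage set, no smaller partition has that property.*

**Proof.** The first claim follows from Lemma 1. For the second, let $\mathcal K(\omega,x)=\{-\|x\|_2^2\}$. Suppose that $x\in S$ is a convex combination $\sum_i\alpha_ix^i$ of other points of $S$. The slice at $x$ of any LP equivalent on $S$ would contain $-\sum_i\alpha_i\|x^i\|_2^2<-\|x\|_2^2$, which is impossible. So every piece must be in convex position. ∎

### 2.2 Convexification in rounds

Algorithm 1 convexifies each scenario separately, discards the points that cannot improve on the incumbent, and repeats. A *round* is one pass through its loop.

> **Algorithm 1: Repeated scenario-wise convexification**
>
> 1. $S\leftarrow X$; $UB\leftarrow+\infty$.
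> 2. **while** $S\ne\emptyset$ **do**
> 3. &emsp;Form $\mathcal P_S(\omega)$ for each $\omega\in\Omega$.
> 4. &emsp;Let $\hat x$ minimize $f_S$ over $\operatorname{ver}(S)$.
> 5. &emsp;**if** $f_S(\hat x)<UB$ **then** $UB\leftarrow f_S(\hat x)$ and $\bar x\leftarrow\hat x$.
> 6. &emsp;$S\leftarrow\mathbb Z^p\cap\operatorname{conv}\{x\in S:f_S(x)<UB\}$.
> 7. **end while**
> 8. **return** $\bar x$, $UB$.

**Theorem 2** (Convergence result). *Algorithm 1 returns an optimal solution of (1) after at most $\tau(X)$ rounds. Each $x\in X$ is discarded by round $\tau_X(x)$.*

**Proof.** After Line 5, every vertex of $S$ has $f_S\ge UB$. Thus Line 6 yields a subset of $\Phi(S)$, and $S\subseteq\Phi^k(X)$ after $k$ rounds. By Lemma 1, $UB=f(\bar x)$. While $UB>z^*$, an optimal point $x^*$ stays in $S$, because $f_S(x^*)\le z^*$. Hence $UB=z^*$ at termination. ∎

A much stronger scheme is no faster in the worst case. We work in the space of all variables $(x,(y(\omega))_{\omega\in\Omega})$, and define

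$$
D:=\{(x,y):x\in X\},\qquad D_\omega:=\{(x,y)\in D:y(\omega)\in\mathcal K(\omega,x)\}.
$$

Let $R_0$ be the open halfspace $c^Tx+\sum_\omega\pi_\omega g(\omega)^Ty(\omega)<z^*$, and put

$$
R_{k+1}:=\operatorname{conv}\Big(D\cap\bigcap_{\omega\in\Omega}\operatorname{conv}(R_k\cap D_\omega)\Big). \tag{4}
$$

This scheme is given $z^*$ in advance, and it has proved optimality when $R_k=\emptyset$. In one round it derives every linear inequality implied by the earlier cuts, first stage integrality and the full constraints of any one scenario. It therefore subsumes parametric cuts from single scenarios, Lagrangian cuts [23] and scaled cuts [20] in the original variables.

**Theorem 3.** *For every $X$ satisfying (i), there is a TSSP with two scenarios and one second stage variable for which $R_k\ne\emptyset$ whenever $k<\tau(X)$. On this instance, Algorithm 1 discards each $x\in X$ exactly in round $\tau_X(x)$.*

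**Proof.** Let $\Omega=\{1,2\}$, $\pi_1=\pi_2=1/2$, $c=0$ and $g=1$. Let $\mathcal K(\omega,x)=\{0\}$ if $\tau_X(x)\equiv\omega\pmod 2$, and $\mathcal K(\omega,x)=\{1\}$ otherwise. Then $f\equiv z^*=1/2$.

Put $X_k=\Phi^k(X)$. Both $\operatorname{ver}(X_k)$ and $\operatorname{ver}(X_{k+1})$ are subsets of $X_k$ whose convex hulls contain $X_{k+1}$. Each scenario has cost zero on one of these two sets. By induction, $X_k\times\{(0,0)\}\subseteq R_k$ for all $k$. For the same reason, $f_{X_k}=0$ on $X_{k+1}$, so Algorithm 1 has $S=X_k$ after $k$ rounds. ∎

**Remark 1.** The instance in Theorem 3 may be as large as $X$. One constraint per scenario already gives a weaker bound. Suppose that $X$ contains $x^0+iw$ for $0\le i<\lambda$, with $w$ primitive. Choose $a\in\mathbb Z^p$ with $a^Tw=1$. Let scenario $\omega\in\{1,2\}$ minimize $y$ subject to

$$
2u+y=a^Tx+\omega,\qquad u\in\mathbb Z,\quad y\in\{0,1\}.
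$$

The same induction shows that $R_k$ contains the points with $x=x^0+iw$, $y(\omega)=0$ and $u(\omega)=(a^Tx+\omega)/2$, for $k\le i<\lambda-k$. So at least $\lambda/2$ rounds are needed.

## 3. Necessary background on lattice points in convex sets

A set $C$ is *symmetric* if $C=-C$. A nonzero vector of a lattice $\Lambda$ is *primitive* if it is not of the form $jw$ with $w\in\Lambda$ and an integer $j\ge2$. In Theorems 5 and 6, $\Lambda$ is a lattice of full rank in a $k$-dimensional space, and volume is normalized so that $\det\Lambda=1$.

**Theorem 4** (John [13]). *For every symmetric $k$-dimensional convex body $C$, there is a symmetric ellipsoid $E$ with $E\subseteq C\subseteq\sqrt k\,E$.*

**Theorem 5** (Blichfeldt [6]). *A $k$-dimensional polytope $P$ with vertices in $\Lambda$ satisfies $|\Lambda\cap P|\le k!\operatorname{vol}(P)+k$.*

**Theorem 6** (van der Corput [19]). *A symmetric convex body $C$ satisfies $|\Lambda\cap C|\ge 2^{-k}\operatorname{vol}(C)$.*

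We also need a standard packing estimate.

**Lemma 2.** *If $C\subset\mathbb R^p$ is a symmetric compact convex set of dimension $k$ and $s>0$, then $|\mathbb Z^p\cap C|\le(1+2/s)^k\,|\mathbb Z^p\cap sC|$.*

**Proof.** Take a maximal $V\subseteq\mathbb Z^p\cap C$ in which no two distinct points differ by an element of $sC$. The sets $v+(s/2)C$, $v\in V$, are disjoint and lie in $(1+s/2)C$. Hence $|V|\le(1+2/s)^k$. By maximality, $\mathbb Z^p\cap C\subseteq V+(\mathbb Z^p\cap sC)$. ∎

## 4. Depth of a point in a convex lattice set

For a convex lattice set $X$ and $x\in X$, define

$$
M_X(x):=\{w:\ x+w\in X,\ x-w\in X\},\qquad \sigma_X(x):=\max_L\,|M_X(x)\cap L|^{2/(\dim L+1)},
$$

where $L$ ranges over linear subspaces. Up to translation, $M_X(x)$ is the set of integer points in the Macbeath region of $x$ [16]. It is a symmetric convex lattice set, and $1\le\sigma_X(x)\le\sigma(X)$.

**Theorem 7.** *For every convex lattice set $X\subset\mathbb Z^p$ and every $x\in X$,*

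$$
\frac{\sigma_X(x)}{27p}\ \le\ \tau_X(x)\ \le\ 3301\,p^6\,\sigma_X(x).
$$

### 4.1 Lower bound

We protect each point by a short lattice segment that is almost tangent to a sphere. This is a lattice version of the strategy in the curvature game of Kohn and Serfaty [14].

**Lemma 3.** *Let $M\subset\mathbb Z^p$ be a non-empty symmetric convex lattice set contained in a linear subspace $L$ of dimension $k\ge1$. Then $\tau_M(0)\ge|M|^{2/(k+1)}/(27k)$.*

**Proof.** The claim is trivial for $M=\{0\}$, and it becomes stronger as $k$ decreases. So assume that $M$ spans $L$. By Theorem 4, $L$ has an inner product whose unit ball $E$ satisfies $E\subseteq\operatorname{conv}(M)\subseteq\sqrt k\,E$. Write $|\cdot|$ for the associated norm, and put $\rho=3\sqrt k\,|M|^{-1/(k+1)}$. The claimed bound equals $1/(3\rho^2)$, so we may assume $\rho\le1$.

For $u\in E$, let $E_u\subseteq E$ be the symmetric ellipsoid with semi-axis $\rho^2$ along $u$ and semi-axes $\rho$ orthogonal to $u$. (For $u=0$, use any direction.) The sets $v+\frac12E_u$, $v\in M$, lie in $\frac32\sqrt k\,E$. Their volumes add up to

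$$
|M|\,2^{-k}\rho^{k+1}\operatorname{vol}(E)=3\sqrt k\,\operatorname{vol}\big(\tfrac32\sqrt k\,E\big).
$$

Two of them therefore intersect, so $E_u$ contains a nonzero $w\in\mathbb Z^p$. Since $|w|\le\rho$ and $|\langle u,w\rangle|\le\rho^2$, we have

$$
|u\pm w|^2\le|u|^2+3\rho^2.
$$

The point $u$ is the midpoint of $u\pm w$. By induction on $t$, every $u\in\mathbb Z^p\cap L$ with $|u|^2\le1-3t\rho^2$ belongs to $\Phi^t(M)$. Taking $u=0$ gives $\tau_M(0)\ge\lfloor1/(3\rho^2)\rfloor+1$. ∎

The lower bound in Theorem 7 follows by taking $M=M_X(x)\cap L$, because $x+M\subseteq X$.

### 4.2 Upper bound

We follow the maximum of a random convex function over the surviving points. If the current maximizer survived the last round, then the previous set contained another point at which the linearized function is at least as large. If that point is far away, curvature gives a definite increase, as in [8]. If it is close, randomness gives an increase, provided that there are few short lattice directions. We first count those directions.

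**Lemma 4.** *Let $\Lambda\subset\mathbb R^d$ be a lattice, let $B$ be the unit ball of a norm $\|\cdot\|$, and let $\sigma\ge1$. Suppose that*

$$
|\Lambda\cap B\cap L|\le\sigma^{(\dim L+1)/2}\quad\text{for every linear subspace }L. \tag{5}
$$

*Put $r=1/(2d\sqrt\sigma)$, and let $\pm w_1,\dots,\pm w_n$ be the primitive vectors of $\Lambda$ of norm at most $r$. Then $\sum_{j=1}^n1/\|w_j\|\le5d\sigma$.*

**Proof.** Assume $n\ge1$, and order the vectors so that $\rho_j:=\|w_j\|$ is non-decreasing. Applying (5) to the line through $w_1$ gives $2\lfloor1/\rho_1\rfloor+1\le\sigma$. Hence $1/\rho_1\le\sigma$.

For $j\ge2$, the polytope $P=\operatorname{conv}\{\pm w_1,\dots,\pm w_j\}$ spans a subspace $L$ of dimension $k$, where $2\le k\le\min\{j,d\}$. Theorem 5 for the lattice $\Lambda\cap L$ gives

$$
k!\operatorname{vol}(P)\ge2j+1-k\ge j.
$$

Since $P/\rho_j\subseteq B$, Theorem 6 and (5) give $\operatorname{vol}(P)\le(2\rho_j)^k\sigma^{(k+1)/2}$. Using $k!\le d^k$, we obtain

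$$
j\le\sqrt\sigma\,(\rho_j/r)^k\le\sqrt\sigma\,(\rho_j/r)^2 .
$$

Thus $n\le\sqrt\sigma$, and $1/\rho_j\le\sigma^{1/4}/(r\sqrt j)$ for $j\ge2$. The terms with $j\ge2$ add up to at most $2\sigma^{1/4}\sqrt n/r\le4d\sigma$. ∎

The next lemma allows some vertices to be exempt from deletion, which is needed in Section 5.2. Its change of variables is a discrete form of the one behind the Alexandrov–Bakelman–Pucci maximum principle.

**Lemma 5.** *Let $X\subset\mathbb Z^p$ be a convex lattice set, let $x\in X$, and let $\nu\in\mathbb R^p$ satisfy $\nu^T(u-x)\le1$ for all $u\in X$. Let $X=X_0\supseteq X_1\supseteq\dots\supseteq X_m\ni x$. Suppose that, for each $t<m$, no $u\in\operatorname{ver}(X_t)$ with $\nu^T(u-x)>-1$ belongs to $X_{t+1}$. Then $m\le3300\,p^6\sigma_X(x)$.*

**Proof.** *Step 1: coordinates at $x$.* Let $G$ be the smallest face of $\operatorname{conv}(X)$ containing $x$, and let $d=\dim G$. If $d=0$, then $m=0$, so assume $d\ge1$. Vertices of $X_t\cap G$ are vertices of $X_t$, so we may replace each $X_t$ by $X_t\cap G$. Translate $x$ to the origin and work in the linear span of $G$. Let $\Lambda$ be the lattice of integer points in this span.

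The origin is interior to $G$, so the polar set $G^\circ=\{a:a^Tu\ge-1\text{ for all }u\in G\}$ is a full-dimensional polytope. As in Auerbach's lemma, choose $a_1,\dots,a_d\in G^\circ$ with determinant of largest absolute value. By Cramer's rule, every $a\in G^\circ$ is a linear combination of the $a_i$ with coefficients in $[-1,1]$. From now on we use the coordinates $u_i=a_i^Tu$, and we express the linear function $\nu$ in them. Then

$$
B:=\{u:\|u\|_1\le1\}\ \subseteq\ G\ \subseteq\ \{u:u_i\ge-1\text{ for all }i\}. \tag{6}
$$

Indeed, each $u\in B$ satisfies $a^Tu\ge-1$ for all $a\in G^\circ$, and therefore lies in $G$.

Since $B$ is symmetric, $\Lambda\cap B\subseteq M_X(x)$. So Lemma 4 applies to the norm $\|\cdot\|_1$ with $\sigma=\sigma_X(x)$. Let $r$ and $w_1,\dots,w_n$ be as in that lemma, and put

$$
\delta:=\frac1{150\,d^5\sigma}\ \le\ \frac{r^2}{24\,d^3}.
$$

*Step 2: a random convex function.* Let $\psi$ be the even convex $C^1$ function that equals $s^2/(24d^2)$ for $|s|\le12d$ and is affine on each side of this interval. Then $|\psi'|\le1/d$ and $0\le\psi(s)\le|s|$. Put $\varphi(u)=\sum_i\psi(u_i)$. Let $\theta$ be uniformly distributed on the unit cube $\Theta=6d\nu+[-3,-2]^d$, and define

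$$
h_\theta(u):=\theta^Tu+\varphi(u),\qquad \Gamma_t(\theta):=\max_{u\in X_t}h_\theta(u).
$$

For $\eta\in[-3,-2]$ and $s\ge-1$, we have $\eta s+\psi(s)\le5-|s|$. By (6),

$$
h_\theta(u)\le6d\,\nu^Tu+5d-\|u\|_1\qquad\text{for all }u\in G.
$$

Recall that $h_\theta(0)=0$, that $0\in X_m$, and that $\nu^Tu\le1$ on $G$. It follows that

$$
11d\ge\Gamma_0(\theta)\ge\Gamma_1(\theta)\ge\dots\ge\Gamma_m(\theta)\ge0. \tag{7}
$$

It also follows that every maximizer $u$ of $h_\theta$ on any $X_t$ satisfies

$$
\nu^Tu>-1\qquad\text{and}\qquad\|u\|_1\le11d. \tag{8}
$$

For such a point $u$ and $\|w\|_1\le1$, the remainder $\varphi(u+w)-\varphi(u)-\nabla\varphi(u)^Tw$ equals $\|w\|_2^2/(24d^2)$. By convexity, this remainder is non-decreasing along rays from $w=0$. Hence, for every $w\in\mathbb R^d$,

$$
h_\theta(u+w)-h_\theta(u)\ \ge\ \big(\theta+\nabla\varphi(u)\big)^Tw+\frac{\min\{\|w\|_1,1\}^2}{24\,d^3}. \tag{9}
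$$

*Step 3: the gradient at the maximizer is well spread.* Fix $t<m$. For $\theta$ outside finitely many hyperplanes, $h_\theta$ has a unique maximizer $u(\theta)$ on $X_{t+1}$. Define

$$
\xi(\theta):=\theta+\nabla\varphi(u(\theta)).
$$

By (9), $u(\theta)$ is also the unique maximizer on $X_{t+1}$ of the linear function $u\mapsto\xi(\theta)^Tu$. Thus $\xi(\theta)$ determines $u(\theta)$, and hence determines $\theta$. So $\xi$ is injective. It is a translation on each of the finitely many regions where $u(\theta)$ is constant, and therefore it preserves volume. Its image lies in an axis-parallel cube $\Theta'$ of side $1+2/d$.

For $w\ne0$, the part of $\Theta'$ where $|\xi^Tw|<\delta$ has volume at most

$$
(1+2/d)^{d-1}\frac{2\delta}{\|w\|_\infty}\le\frac{15\,d\,\delta}{\|w\|_1}.
$$

By Lemma 4, these volumes for $w_1,\dots,w_n$ add up to at most $75d^2\sigma\delta\le1/2$. Every nonzero $w\in\Lambda$ with $\|w\|_1\le r$ is a nonzero integer multiple of some $w_j$. Therefore, with probability at least $1/2$,

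$$
|\xi(\theta)^Tw|\ge\delta\quad\text{for all }w\in\Lambda\text{ with }0<\|w\|_1\le r. \tag{10}
$$

*Step 4: progress in each round.* Suppose that (10) holds, and write $u=u(\theta)$. Since $u\in X_{t+1}$ and $\nu^Tu>-1$, the point $u$ is not a vertex of $X_t$. Hence there is $u+w\in X_t$ with $w\ne0$ and $\xi(\theta)^Tw\ge0$.

For this $w$, both terms on the right of (9) are non-negative. If $\|w\|_1\le r$, the first is at least $\delta$ by (10). Otherwise the second is at least $r^2/(24d^3)\ge\delta$. In either case $\Gamma_t(\theta)\ge\Gamma_{t+1}(\theta)+\delta$.

Thus $\mathbb E[\Gamma_t-\Gamma_{t+1}]\ge\delta/2$ for every $t<m$. Summing and using (7), we get $m\le22d/\delta=3300\,d^6\sigma$. ∎

The upper bound in Theorem 7 is the case $\nu=0$, $X_t=\Phi^t(X)$ and $m=\tau_X(x)-1$. This completes the proof of Theorem 7.

### 4.3 Sets in convex position

To bound $\chi$ from below, we must rule out partitions that are unrelated to the layers. The following lemma does this. It was suggested by Yan's use of Minkowski sums [21] to bound the layer number of the grid from above. We use it in the other direction, to bound the size of sets in convex position.

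**Lemma 6.** *If $S,Y\subset\mathbb R^p$ are finite and non-empty, and $S$ is in convex position, then $|S+Y|\ge|S|\,\tau(Y)$.*

**Proof.** For each $v\in S$, choose a linear function $\theta_v$ that is injective on $Y$ and is maximized over $S$ only at $v$. For $0\le t<\tau(Y)$, let $u(v,t)$ maximize $\theta_v$ on $\Phi^t(Y)$. This point has depth $t+1$ in $Y$.

Suppose that $v+u(v,t)=v'+u(v',t')$ with $t\le t'$. Since $u(v',t')\in\Phi^t(Y)$, we have both $\theta_v(v')\le\theta_v(v)$ and $\theta_v(u(v',t'))\le\theta_v(u(v,t))$. Both must be equalities. Hence $v=v'$ and $u(v,t)=u(v',t')$, and comparing depths gives $t=t'$. So the $|S|\,\tau(Y)$ sums are distinct. ∎

## 5. Number of rounds and pieces for two-stage stochastic programs

### 5.1 Proving optimality

Let $\lambda(X)$ be the largest number of points of $X$ on a line. The last inequality in the next lemma comes from the pigeonhole argument of Rabinowitz [17].

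**Lemma 7.** *Every non-empty convex lattice set $X\subset\mathbb Z^p$ satisfies*

$$
\max_{x\in X}\sigma_X(x)\ge\sigma(X)/4\qquad\text{and}\qquad\lambda(X)\le\sigma(X)\le\lambda(X)^{2p/(p+1)}.
$$

**Proof.** Let $H$ attain the maximum in (3). We may assume that $H$ is the affine hull of $X\cap H$. Put $k=\dim H$ and $N=|X\cap H|$. The set $\mathbb Z^p\cap H$ is a translate of a lattice $\Lambda$ of rank $k$.

By the Cauchy–Schwarz inequality, at least $N^2/2^k$ ordered pairs $(u,v)$ of points of $X\cap H$ have $u-v\in2\Lambda$. Their midpoints lie in $X\cap H$. So some $x$ is the midpoint of at least $N/2^k$ of these pairs, and

$$
\sigma_X(x)\ge(N/2^k)^{2/(k+1)}\ge\sigma(X)/4.
$$

Write $\lambda=\lambda(X)$. Taking lines in (3) gives $\lambda\le\sigma(X)$. If $N>\lambda^k$, then two distinct points of $X\cap H$ differ by an element of $\lambda\Lambda$. The segment between them would contain $\lambda+1$ points of $X$. Hence $N\le\lambda^k$, which gives the last inequality. ∎

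**Theorem 8** (Main result). *Fix $X$ satisfying (i), and consider all TSSPs over $X$ that satisfy (ii) and (iii). The worst-case number of pieces with LP equivalents is $\chi(X)$. The worst-case number of rounds of Algorithm 1 is $\tau(X)$, and scheme (4) needs at least as many rounds in the worst case. Moreover,*

$$
\frac{\sigma(X)}{13500\,p^3}\le\chi(X)\le\tau(X)\le3301\,p^6\sigma(X)
\qquad\text{and}\qquad
\tau(X)\ge\frac{\sigma(X)}{108\,p}.
$$

**Proof.** The statements about TSSPs are Theorems 1–3. Both bounds on $\tau(X)$ follow from Theorem 7 and Lemma 7. It remains to bound $\chi(X)$ from below, and we may assume $\sigma(X)>4$.

By Lemma 7, there are a point $x$ and a symmetric convex lattice set $M$ of dimension $k\ge1$ such that

$$
x+M\subseteq X\qquad\text{and}\qquad|M|^{2/(k+1)}\ge\sigma(X)/4.
$$

Put $M_s=\mathbb Z^p\cap s\operatorname{conv}(M)$ and $\varepsilon=1/(2k)$. Lemma 2 gives $|M_1|\le5^k|M_{1/2}|$. So one of the $k$ values $s=\frac12,\frac12+\varepsilon,\dots,1-\varepsilon$ satisfies $|M_{s+\varepsilon}|\le5|M_s|$. Fix such an $s$.

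Lemma 2 also gives $|M_\varepsilon|\ge|M|/(5k)^k$. By Lemma 3,

$$
\tau(M_\varepsilon)\ge\frac{|M|^{2/(k+1)}}{25k^2\cdot27k}\ge\frac{\sigma(X)}{2700\,p^3}.
$$

Let $S\subseteq M_s$ be in convex position. Since $S+M_\varepsilon\subseteq M_{s+\varepsilon}$, Lemma 6 yields $|S|\,\tau(M_\varepsilon)\le5|M_s|$. Thus at least $\tau(M_\varepsilon)/5$ sets in convex position are needed to cover $x+M_s\subseteq X$. ∎

**Corollary 1.** *Under (i),*

$$
\lambda(X)/2\le\chi(X)\le\tau(X)\le3301\,p^6\lambda(X)^{2p/(p+1)}.
$$

*Hence, on any family of such sets, $\chi$ and $\tau$ are bounded by a polynomial in $p$ if and only if $\lambda$ is.*

**Proof.** A set in convex position has at most two points on a line. The rest follows from Theorem 8 and Lemma 7. ∎

**Corollary 2.** *If $X=\prod_{i=1}^p\{1,\dots,n_i\}$ with $n_1\ge\dots\ge n_p$, then $\chi(X)$ and $\tau(X)$ equal*

$$
\max_{1\le k\le p}(n_1\cdots n_k)^{2/(k+1)}
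$$

*up to factors polynomial in $p$.*

**Proof.** A $k$-dimensional affine subspace projects injectively onto some $k$ coordinates. It therefore contains at most $n_1\cdots n_k$ points of $X$, and a coordinate subspace through a point of $X$ attains this number. ∎

**Remark 2.** For equal $n_i$ and fixed $p$, the estimate of $\tau$ in Corollary 2 is the theorem of [1, 21]. Lower-dimensional subspaces cannot be left out of (3): the $n\times2$ grid has at least $n/2$ layers, although $|X|^{2/3}=(2n)^{2/3}$. Theorem 7 also locates the layers. For example, the point $(a,b)$ of $\{0,\dots,n\}^2$ with $a,b\le n/2$ has depth $\Theta(1+a+b+(ab)^{2/3})$. The last term gives the hyperbolas found in [10], and the other terms describe the layers near the axes.

**Remark 3.** The upper bound in Theorem 8 needs a factor of order at least $p$. In $X=\{0,1,2\}^p$, a point with $j\ge1$ coordinates equal to $1$ is the midpoint of two points with $j-1$ such coordinates. Hence $\tau(X)\ge p+1$, while $\sigma(X)<9$.

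The next corollary is the case of the cube in Andrews's theorem [2], with a constant polynomial in the dimension.

**Corollary 3.** *A subset $S$ of $\{1,\dots,n\}^p$ in convex position has at most $294\,p^3\,n^{p(p-1)/(p+1)}$ points.*

**Proof.** Let $Y=\{0,\dots,\lfloor n/p\rfloor\}^p$. Then $|S+Y|\le en^p$. By Theorem 8, $\tau(Y)\ge n^{2p/(p+1)}/(108p^3)$. Apply Lemma 6. ∎

### 5.2 Convex hull of all solutions below a given cost

Balas's sequential convexification [3] produces a convex hull, rather than only an optimal value. Scenario-wise convexification can do the same in the first stage space. Fix $z\in\mathbb R$, let $Z=\{x\in X:f(x)<z\}$, and define

$$
S_0=X,\qquad S_{k+1}=\mathbb Z^p\cap\operatorname{conv}\{x\in S_k:f_{S_k}(x)<z\}.
$$

For $z$ slightly above $z^*$, the set $Z$ consists of all optimal first stage solutions.

**Theorem 9.** *Assume (i)–(iii) and $X\subseteq\{0,\dots,U\}^p$ with $U\ge1$. Then $\operatorname{conv}(S_k)=\operatorname{conv}(Z)$ for all*

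$$
k\ge3301\,p^6\,\sigma(X)\,\big(1+p\log_2(pU)\big).
$$

**Proof.** Since $f_{S_k}\le f$, we have $Z\subseteq S_{k+1}\subseteq S_k$. By Lemma 1, no vertex of $S_k$ outside $Z$ belongs to $S_{k+1}$. If $Z=\emptyset$, the claim follows from Theorem 8, so assume $Z\ne\emptyset$.

The polytope $\operatorname{conv}(Z)$ is defined by inequalities $a^Tu\le\beta$ with integer coefficients and $\|a\|_\infty\le(p-1)!\,U^{p-1}$. Indeed, each normal can be taken as the vector of signed maximal minors of $p-1$ independent vectors, each a unit vector or a difference of points of $Z$. Fix one such inequality. Its violation $v_k:=\max_{u\in S_k}a^Tu-\beta$ is a non-increasing sequence of integers, and $v_0\le(pU)^p$.

Suppose that $v_k>0$, and let $x\in S_k$ satisfy $a^Tx-\beta\ge v_k/2$. Put $\nu=2a/v_k$. Then $\nu^T(u-x)\le1$ on $S_k$. Also, $\nu^T(u-x)>-1$ implies $a^Tu>\beta$, and hence $u\notin Z$. So Lemma 5 applies to the sequence $S_k\supseteq S_{k+1}\supseteq\cdots$. It shows that $x\notin S_{k+T}$, where $T=\lfloor3300p^6\sigma(X)\rfloor+1$.

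Thus $v_{k+T}<v_k/2$. After at most $1+p\log_2(pU)$ such phases the violation is less than $1$, and hence at most $0$. ∎

The logarithm cannot be removed, even in the plane.

**Example 2.** Let $m\ge4$ be a power of two and let $X=\{0,\dots,m^2\}\times\{0,\dots,m\}$. Then $\sigma(X)\le2m^2$. Take $c=0$, $z=0$, and two equally likely scenarios with

$$
Q(1,x)=-\|x\|_2^2,\qquad Q(2,x)=\|x\|_2^2-\mathbf 1[x_2=0].
$$

Here $Z$ is the bottom row. Strict concavity of $Q(1,\cdot)$ gives $f_S(x)<0$ at every non-vertex $x$ of $S$. So $S_{k+1}\supseteq Z\cup\Phi(S_k)$.

If $S_k$ meets the row $x_2=2i$, then by convexity it has at least $m^2/2$ points in the row $x_2=i$. A round removes at most two points from that row. Starting from the top row and halving repeatedly, we find that $S_k$ still meets the row $x_2=1$ for $k=(m^2/4-1)\log_2m$. This number is of order $\sigma(X)\log U$, where $U=m^2$.

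## 6. Conclusion

For a bounded pure integer first stage and second stages that are finite unions of polytopes, we determined the worst-case number of convexification rounds and of pieces with LP equivalents, up to factors polynomial in the number of first stage variables. Both are governed by $\sigma(X)$, and both are polynomial exactly when the number of collinear feasible points is. Moreover, no partition into sets in convex position improves on the convex layers by more than a polynomial factor.

Our results leave two questions open. The best power of $p$ in the upper bound of Theorem 8 lies between $1$ and $6$, and we have not determined it. The proofs also rely on the lattice structure of $X$, so they do not cover continuous first stage variables.
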